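\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathbf i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\syk}{\mathrm{SYK}}

\title{A Short Proof of the Sharp Bounds on the\\ Ground State Energy of the SYK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H_{\syk}$ be the Sachdev-Ye-Kitaev Hamiltonian with $k$-body interactions among $n$ Majorana modes, scaled so that $\E H_{\syk}^2=\Id$. We give a short proof that, for all even $n$ and $k$ with $2\le k<\sqrt n/4$,
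\[
\frac{\sqrt{2n}}{k}\Bigl(1-\sqrt{2/k}\Bigr)\le \E\lambda_{\max}(H_{\syk})\le \E\|H_{\syk}\|_{\op}\le\frac{\sqrt{2n}}{k}+2 .
\]
This is the main theorem of Basu, Kothari and Midha, with explicit constants and with one error term removed from the lower bound.

The proof evaluates one integration-by-parts inequality on two functions of the disorder. The exponential of the Hamiltonian gives the upper bound, and its Wick exponential gives the lower bound. We need no Fock space, trace moments, Hermite polynomials, hypercontractivity, or theory of association schemes.
\end{abstract}

\section{Introduction}

This paper concerns the extreme eigenvalues of the \emph{Sachdev-Ye-Kitaev} (SYK) model \cite{SY93,Kit15}. Fix even integers $n\ge k\ge2$ and Hermitian matrices $\gamma_1,\dots,\gamma_n$ of dimension $N=2^{n/2}$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\Id$. For $S=\{i_1<\dots<i_k\}\subseteq[n]$ put $\Gamma_S:=\ii^{k(k-1)/2}\gamma_{i_1}\cdots\gamma_{i_k}$, where $\ii=\sqrt{-1}$. The Hamiltonian is
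\[
H_{\syk}:=\binom nk^{-1/2}\sum_{S\in\binom{[n]}k}g_S\Gamma_S ,
\]
where the \emph{disorder} $g=(g_S)$ is a standard Gaussian vector. Apart from their dimension, all we use about the matrices $\Gamma_S$ is that they are Hermitian and satisfy
\begin{equation}\label{eq:majorana}
\Gamma_S^2=\Id,\qquad \Gamma_S\Gamma_T=(-1)^{|S\cap T|}\,\Gamma_T\Gamma_S .
\end{equation}

\paragraph{Earlier Bounds on the Ground State Energy.}
Heuristic moment calculations place the spectral edge near $\sqrt{2n}/k$ when $1\ll k\ll\sqrt n$ \cite{GV17,HO22}. The first rigorous results were an upper bound of order $\sqrt n$ \cite{FTW19} and a lower bound of order $\sqrt n/k$ \cite{ACKK25}. Basu, Kothari and Midha \cite[Theorem~1.1]{BKM26} established the prediction by showing that, for $k^2/n<1/16$,
\begin{equation}\label{eq:bkm}
\frac{\sqrt{2n}}k\Bigl(1-O(1)\cdot\max\bigl\{k^{-1/2},k^4/n^2\bigr\}\Bigr)\le\E\|H_{\syk}\|_{\op}\le\frac{\sqrt{2n}}k+O(1),
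\end{equation}
and likewise for $\lambda_{\max}$. They represent the expected trace moments by an operator on a Fock space of twisted bosons. For the lower bound they construct a test vector in a Krylov subspace, carry it back to the fermions by a Hermite isometry, and finish with hypercontractivity and Gaussian concentration.

Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite[Section~5.3]{BKNPW26} rederived the upper bound from a general matrix concentration inequality. Their argument needs no twist: it bounds trace moments by restricting ordinary creation and annihilation operators, with matrix coefficients, to polynomials of low degree. By longer arguments, He \cite{He26} found the limiting free energy for $4\le k\ll\sqrt n$ and the asymptotic edge for all even $4\le k\le n-4$.

\paragraph{Our Work.}
We give a short proof of both halves of \eqref{eq:bkm}, in the following form.

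\begin{theorem}[Spectral Edge of SYK]\label{thm:main}
For all even $n\ge k\ge2$ with $k^2/n<1/16$,
\[
\frac{\sqrt{2n}}{k}\Bigl(1-\sqrt{2/k}\Bigr)\le \E\lambda_{\max}(H_{\syk})\le \E\|H_{\syk}\|_{\op}\le\frac{\sqrt{2n}}{k}+2 .
\]
Hence both expectations equal $(1+o(1))\sqrt{2n}/k$ when $k\to\infty$ and $k=o(\sqrt n)$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(1)]
\item Theorem~\ref{thm:main} implies \eqref{eq:bkm} on its whole range, and shows that the term $k^4/n^2$ can be dropped.
\item The proof is self-contained. Its tools are Gaussian integration by parts, the formula for the derivative of a matrix exponential, and the Cauchy--Schwarz and Jensen inequalities.
\item The paper \cite{BKM26} also treats sparse SYK models and quantum spin glasses. We do not revisit those extensions.
\end{enumerate}
\end{remark}

\section{Technical Overview}

Write $H=\sum_jg_jA_j$ and let it act by left multiplication on matrix-valued functions $F(g)$. Integration by parts splits this action as $H=D+D^*$, where $D=\sum_jA_j\partial_j$. Let $q$ be the average of the signs in \eqref{eq:majorana}, and let $\nu=1-q\approx2k^2/n$. The matrix of signs is close to a constant matrix, and this gives
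\begin{equation}\label{eq:informal}
\|D^*F\|^2-q\|DF\|^2\approx\|F\|^2
\end{equation}
whenever the gradient of $F$ is not too large. If $\|F\|=1$ and $F$ has energy $y=\langle F,HF\rangle$, then both $\|DF\|$ and $\|D^*F\|$ are at least $|y|/2$.

\paragraph{The Key Idea: Two Exponentials.}
There are two ways to extract information about $y$ from \eqref{eq:informal}.

If $\|D^*F\|\ge\|DF\|$, then the left side is at least $\nu y^2/4$. So $y$ is at most about $2/\sqrt\nu\approx\sqrt{2n}/k$. The function $F=e^{tH}$ has this property because it is positive and commutes with $H$. Its energy is the logarithmic derivative of the partition function, and integrating gives the upper bound.

If instead $D^*F$ is nearly parallel to $F$, then the left side is at most about $\nu y^2/4$. So $|y|$ is at least about $2/\sqrt\nu$. The Wick exponential $F=e^{tD^*}\Id$ has this property for a suitable $t$. After normalization, $\|D^*F\|^2-y^2/4$ is exactly $(ty)'/(4t)$, and this cannot stay large while $y$ stays bounded. A covariance inequality then compares $y$ with $\E\lambda_{\max}(H)$.

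\paragraph{Relation to Prior Work.}
The approximate relation \eqref{eq:informal}, with its error controlled by the sign matrix, is the central idea of \cite{BKM26}; see \cite{CC26} for a related argument. The splitting $H=D+D^*$ on functions of the disorder is the one used in \cite{BKNPW26}. We also follow \cite{BKM26} in viewing a test function as a reweighting of the disorder, and their Krylov vectors correspond to the Taylor coefficients of our Wick exponential. Wick exponentials are classical \cite{Jan97}, and bounding a trace exponential through its logarithmic derivative is a standard device \cite{MJCFT14}.

Our contribution is the analysis of the two exponentials in Lemmas~\ref{lem:partition} and~\ref{lem:wick}. It replaces the moment identity, the degree truncation, both recursions over degrees, and the tridiagonal eigenvalue problem in \cite{BKM26}. The Lipschitz estimate needed for the lower bound becomes a corollary of the upper bound, and Fact~\ref{fact:cov} replaces hypercontractivity and concentration.

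\section{Preliminaries}

\paragraph{Matrix-Valued Functions.}
Throughout, $g$ and $g'$ are independent standard Gaussian vectors in $\R^m$, $|\cdot|$ is the Euclidean norm, and $\tr=\Tr/N$ is the normalized trace. A smooth function on $\R^m$ is \emph{admissible} if it and each of its derivatives grow at most exponentially. For admissible $F,G:\R^m\to\C^{N\times N}$ we use the real inner product
\[
\langle F,G\rangle:=\operatorname{Re}\E\tr\bigl(F(g)^*G(g)\bigr),\qquad \|F\|^2:=\langle F,F\rangle,\qquad\|\nabla F\|^2:=\sum_j\|\partial_jF\|^2 .
\]
Gaussian integration by parts, $\E[g_jf(g)]=\E[\partial_jf(g)]$, says that the adjoint of $\partial_j$ is $\partial_j^*=g_j-\partial_j$. The product rule gives $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$.

\paragraph{Gaussian Covariances.}
The next fact follows from a classical covariance representation; see \cite{BGH01}.

\begin{fact}[Covariance Inequality]\label{fact:cov}
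If $f:\R^m\to\R$ is $\sigma$-Lipschitz and $w:\R^m\to\R$ is admissible, then $\E[fw]\le\E f\cdot\E w+\sigma\,\E|\nabla w|$.
\end{fact}

\begin{proof}
By mollifying, we may assume that $f$ is admissible. Put $g_s=sg+\sqrt{1-s^2}\,g'$. For $0<s<1$, integration by parts in $g$ and $g'$ gives
\[
\frac{d}{ds}\E[f(g_s)w(g)]=\E[\nabla f(g_s)\cdot\nabla w(g)]\le\sigma\,\E|\nabla w|,
\]
since the two terms containing $\Delta f$ cancel. Now integrate over $s$.
\end{proof}

\section{The Two Exponentials}\label{sec:general}

In this section $\Gamma_1,\dots,\Gamma_m$ are any Hermitian $N\times N$ matrices with $\Gamma_j^2=\Id$ and $\Gamma_i\Gamma_j=\varepsilon_{ij}\Gamma_j\Gamma_i$, where $\varepsilon_{ij}=\pm1$. Their \emph{sign matrix} is $\cE:=(\varepsilon_{ij}/m)_{i,j}$. Let $u:=m^{-1/2}(1,\dots,1)^\top$. We assume throughout the section that
\begin{equation}\label{eq:hyp}
-\rho^-\Id\preceq\cE-q\,uu^*\preceq\rho^+\Id\qquad\text{for some }0\le q<1\text{ and }\rho^\pm>0,
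\end{equation}
and we set
\[
\nu:=1-q,\qquad\sigma:=\sqrt{\rho^+/\nu},\qquad\eta:=\sqrt{\rho^-/\nu}.
\]
Let $A_j:=\Gamma_j/\sqrt m$, let $H(z):=\sum_jz_jA_j$ for $z\in\C^m$, and write $H=H(g)$. The entire function $(t,z)\mapsto e^{tH(z)}$ has operator norm at most $e^{|t||z|}$. By Cauchy's estimates, the test functions below and their $t$-derivatives are therefore admissible, with bounds locally uniform in $t$. This justifies each integration by parts and each differentiation under an expectation.

Define
\[
DF:=\sum_jA_j\,\partial_jF,\qquad\text{so that}\qquad D^*F=\sum_jA_j\,\partial_j^*F=HF-DF .
\]
The \emph{energy} of $F\ne0$ is $y:=\langle F,HF\rangle/\|F\|^2$. Since $\langle F,HF\rangle=2\langle F,DF\rangle$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
4\|DF\|^2\ge y^2\|F\|^2 .
\end{equation}

\begin{lemma}[Approximate Commutation]\label{lem:comm}
Every admissible $F$ satisfies
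\[
\|F\|^2-\rho^-\|\nabla F\|^2\le\|D^*F\|^2-q\|DF\|^2\le\|F\|^2+\rho^+\|\nabla F\|^2 .
\]
\end{lemma}

\begin{proof}
We have $DD^*=\Id+\sum_{i,j}A_iA_j\partial_j^*\partial_i$ and $A_iA_j=\cE_{ij}\Gamma_j\Gamma_i$. Hence
\[
\|D^*F\|^2=\|F\|^2+\Tr(\cE K),\qquad\text{where }K_{ij}:=\langle\Gamma_i\partial_iF,\Gamma_j\partial_jF\rangle .
\]
The Gram matrix $K$ is positive semidefinite, with $\Tr K=\|\nabla F\|^2$ and $u^*Ku=\|DF\|^2$. Take the trace of \eqref{eq:hyp} against $K$.
\end{proof}

\subsection{The Upper Bound: The Ordinary Exponential}

\begin{lemma}[Partition Function]\label{lem:partition}
For all $\beta\ge0$ we have $Z(\beta):=\E\tr e^{\beta H}\le\exp\bigl(2\beta/\sqrt\nu+\sigma^2\beta^2/2\bigr)$.
\end{lemma}

\begin{proof}
Let $t=\beta/2$ and $F=e^{tH}$. The energy of $F$ is $y=Z'(\beta)/Z(\beta)$.

Since $F$ commutes with $H$, we have $D(HF)=D(FH)=(DF)H+\sum_jA_jFA_j$. Cyclicity of the trace gives $\langle F,(DF)H\rangle=\langle DF,HF\rangle$. Therefore
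\begin{equation}\label{eq:positive}
\|D^*F\|^2-\|DF\|^2=\langle D^*F-DF,HF\rangle=\sum_j\E\tr(F\cdot A_jFA_j)\ge0,
\end{equation}
because $F$ and $A_jFA_j$ are positive semidefinite.

Next apply Cauchy--Schwarz to Duhamel's formula $\partial_je^{tH}=\int_0^te^{sH}A_je^{(t-s)H}\,ds$, and then use the same formula at $2t$:
\[
\|\partial_jF\|^2\le t\int_0^t\E\tr\bigl(A_je^{2sH}A_je^{2(t-s)H}\bigr)\,ds=\frac t2\,\E\tr\bigl(A_j\,\partial_je^{2tH}\bigr)=\frac t2\,\E\tr\bigl(g_jA_je^{2tH}\bigr).
\]
Summing over $j$ gives $\|\nabla F\|^2\le\frac12ty\|F\|^2$. By \eqref{eq:cs}, \eqref{eq:positive} and Lemma~\ref{lem:comm},
\[
\tfrac14\nu y^2\|F\|^2\le\nu\|DF\|^2\le\|D^*F\|^2-q\|DF\|^2\le\bigl(1+\tfrac12\rho^+ty\bigr)\|F\|^2 .
\]
That is, $y^2\le4/\nu+\sigma^2\beta y$. It follows that $(\log Z)'(\beta)=y\le2/\sqrt\nu+\sigma^2\beta$. Integrate, using $Z(0)=1$.
\end{proof}

\begin{proposition}[Upper Bound]\label{prop:upper}
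We have $\E\|H\|_{\op}\le2/\sqrt\nu+\sigma\sqrt{2\log(2N)}$. Moreover, the function $g\mapsto\lambda_{\max}(H(g))$ is $\sigma$-Lipschitz.
\end{proposition}

\begin{proof}
By Jensen's inequality and the symmetry $g\mapsto-g$,
\[
e^{\beta\E\|H\|_{\op}}\le\E\Tr(e^{\beta H}+e^{-\beta H})=2NZ(\beta).
\]
The first claim follows from Lemma~\ref{lem:partition} with $\beta=\sqrt{2\log(2N)}/\sigma$.

For a unit vector $v\in\C^N$ let $c_v:=(v^*A_jv)_j\in\R^m$, so that $\lambda_{\max}(H(g))=\max_vc_v\cdot g$. Then $e^{\beta^2|c_v|^2/2}=\E e^{\beta c_v\cdot g}\le NZ(\beta)$. Letting $\beta\to\infty$ in Lemma~\ref{lem:partition} gives $|c_v|\le\sigma$, which proves the second claim.
\end{proof}

\subsection{The Lower Bound: The Wick Exponential}

For $t\ge0$ define
\[
F_t(g):=\E_{g'}\,e^{tH(g+\ii g')} .
\]
In the scalar case $H(g)=g$, this is the familiar $e^{tg-t^2/2}$.

\begin{lemma}[Energy of the Wick Exponential]\label{lem:wick}
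The function $F_t$ is nonzero. Its energy $y=y(t)$ is nonnegative, vanishes at $t=0$, and satisfies
\[
\|\nabla F_t\|^2=\tfrac12ty\,\|F_t\|^2,\qquad (ty)'\ge t\,\bigl(4-\nu y^2-2\rho^-ty\bigr).
\]
\end{lemma}

\begin{proof}
Put $z=g+\ii g'$. If $\phi$ is entire and of exponential growth, integration by parts in $g'$ gives
\[
\E_{g'}[z_j\phi(z)]=(g_j-\partial_j)\,\E_{g'}\phi(z)=\partial_j^*\,\E_{g'}\phi(z).
\]
Let a dot denote $d/dt$. The function $\phi=e^{tH(z)}$ satisfies $\dot\phi=\sum_jA_jz_j\phi$. It depends only on $tz$, so it also satisfies $t\dot\phi=\sum_jz_j\,\partial\phi/\partial z_j$. Averaging both identities over $g'$ shows that $F=F_t$ obeys
\begin{equation}\label{eq:flow}
\dot F=D^*F,\qquad t\dot F=\sum_j\partial_j^*\partial_jF .
\end{equation}
Let $W(t):=\|F_t\|^2$. Pairing \eqref{eq:flow} with $F$ gives
\[
W'=2\langle F,D^*F\rangle=\langle F,HF\rangle,\qquad tW'=2\|\nabla F\|^2 .
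\]
So $W\ge W(0)=1$ and $y=W'/W\ge0$, with $y(0)=\E\tr H=0$. The second identity now reads $tyW=2\|\nabla F\|^2$, as claimed. Differentiate it and use \eqref{eq:flow} again:
\[
\bigl((ty)'+ty^2\bigr)W=4\sum_j\langle\partial_j^*\partial_jF,\dot F\rangle=4t\|D^*F\|^2 .
\]
On the other hand, Lemma~\ref{lem:comm}, \eqref{eq:cs} and $q\ge0$ give $4\|D^*F\|^2\ge(4+qy^2-2\rho^-ty)W$. Together these prove the differential inequality.
\end{proof}

\begin{proposition}[Lower Bound]\label{prop:lower}
If $\eta<1$, then $\displaystyle\E\lambda_{\max}(H)\ge\frac2{\sqrt\nu}\Bigl(1-\eta-\frac\sigma{\sqrt\eta}\Bigr)$.
\end{proposition}

\begin{proof}
Let $R:=2(1-\eta)/\sqrt\nu$ and $\tau:=1/\sqrt{\rho^-}=1/(\eta\sqrt\nu)$. We claim that $y(t)=R$ for some $t\le\tau$. If not, then $0\le y<R$ on $[0,\tau]$, and integrating the inequality of Lemma~\ref{lem:wick} gives
\[
\tau R\ge\tfrac12(4-\nu R^2)\tau^2-\tfrac23\tau R,\qquad\text{that is,}\qquad4-\nu R^2\le\frac{10R}{3\tau}=\frac{20}3\eta(1-\eta).
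\]
This is impossible, since $4-\nu R^2=4\eta(2-\eta)\ge8\eta(1-\eta)$.

Fix such a $t$, and put $F=F_t$ and $w(g):=\tr(F(g)^*F(g))$. Then $\E w=\|F\|^2$. By Cauchy--Schwarz and Lemma~\ref{lem:wick},
\[
\E|\nabla w|\le2\|F\|\,\|\nabla F\|=\sqrt{2tR}\,\|F\|^2 .
\]
Since $\lambda_{\max}(H)$ is $\sigma$-Lipschitz, Fact~\ref{fact:cov} gives
\[
R\|F\|^2=\langle F,HF\rangle\le\E[\lambda_{\max}(H)\,w]\le\bigl(\E\lambda_{\max}(H)+\sigma\sqrt{2\tau R}\bigr)\|F\|^2 .
\]
Finally, $2\tau R\le4/(\eta\nu)$.
\end{proof}

\section{The Spectral Edge of the SYK Model}

It remains to verify \eqref{eq:hyp} for the matrices \eqref{eq:majorana}. Here $m=\binom nk$ and $\cE_{S,T}=(-1)^{|S\cap T|}/m$. Estimates of the following kind are derived in \cite{BKM26} from the eigenvalue formulas of the Johnson scheme. We estimate $q$ as they do. For the other eigenvalues we use a direct symmetry argument, which leads to the classical eigenvectors of that scheme (see \cite{Fil16}).

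\begin{lemma}[The Sign Matrix]\label{lem:sign}
Let $k\ge2$ and $\alpha:=k^2/n<1/16$. Then \eqref{eq:hyp} holds with $q=u^*\cE u$, $\rho^-=2k/n$ and $\rho^+=(2k/n)^2$. Moreover, $2\alpha(1-\alpha)\le\nu\le2\alpha$.
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random $k$-set. The law of $X=|S\cap T|$ is the same for every $k$-set $S$, so $\cE u=qu$ and $\nu=2\Pr[X\text{ is odd}]$. The bounds on $\nu$, and with them $0\le q<1$, follow from
\[
X-X(X-1)\le\mathbf 1[X\text{ is odd}]\le X,\qquad\E X=\alpha,\qquad\E X(X-1)=\frac{k^2(k-1)^2}{n(n-1)}\le\alpha^2 .
\]

Now let $V$ be an eigenspace of $\cE$ restricted to $u^\perp$, with eigenvalue $\theta$. We must show that $-\rho^-\le\theta\le\rho^+$. The space $V$ is invariant under permutations of $[n]$. Choose a nonzero $f\in V$ that is negated by each of $j$ disjoint transpositions, with $j\ge0$ as large as possible. After relabeling, these are $(1\;2),\dots,(2j-1\;\,2j)$. If $\pi$ transposes two points outside $[2j]$, then $f-\pi f\in V$ is negated by $j+1$ disjoint transpositions, so it is zero. Hence $f(S)$ depends only on $S\cap[2j]$. As $f\perp u$, we have $j\ge1$.

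Call a $k$-set \emph{split} if it contains exactly one point from each of the $j$ pairs. Any other set is fixed by one of the transpositions, so $f$ vanishes on it. After scaling, the value of $f$ on a split set is $(-1)^e$, where $e$ is the number of its even elements in $[2j]$. Evaluating $\cE f=\theta f$ at a set $S$ with $S\cap[2j]=\{1,3,\dots,2j-1\}$ gives
\[
\theta=\E\bigl[(-1)^{|S\cap T|}f(T)\bigr]=(-1)^j\,\Pr[T\text{ is split}]\cdot\E\bigl[(-1)^{|(S\cap T)\setminus[2j]|}\bigm|T\text{ is split}\bigr].
\]
By a union bound, $|\theta|\le\Pr[T\text{ is split}]\le(2k/n)^j$. This settles the case $j\ge2$. If $j=1$, then $(-1)^x\ge1-2x$ shows that the conditional expectation is at least $1-2(k-1)^2/(n-2)\ge0$. In that case $-2k/n\le\theta\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Section~\ref{sec:general} with the parameters of Lemma~\ref{lem:sign}. Since $\frac{15}8\alpha\le\nu\le2\alpha$ and $n>16k^2$,
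\[
\frac1k\le\eta^2\le\frac{16}{15k}<1,\qquad\sigma^2\le\frac{32}{15n}\le\frac2{15k^2}.
\]
As $n>64$, we also have $2\log(2N)=(n+2)\log2\le n$. Proposition~\ref{prop:upper} and the bound $(1-\alpha)^{-1/2}\le1+\alpha$ give
\[
\E\|H_{\syk}\|_{\op}\le\sqrt{2/\alpha}+\sqrt{2\alpha}+\sqrt{32/15}\le\frac{\sqrt{2n}}k+2 .
\]
For the lower bound, note that $2/\sqrt\nu\ge\sqrt{2n}/k$ and
\[
\eta+\frac\sigma{\sqrt\eta}\le\frac{4k^{-1/2}+\sqrt2\,k^{-3/4}}{\sqrt{15}}\le\sqrt{2/k},
\]
because $(4+\sqrt2)^2<30$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\end{document}
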